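# Value-preserving Abstract World Models without Dynamics Preservation

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that solves many tasks with one set of skills needs one abstract model that is accurate for all of them. Existing guarantees ask that the states merged by the abstraction have nearly the same dynamics, yet some Markov decision processes (MDPs) contain no two such states. We remove this requirement. In every MDP with finite mutual information $\mathcal I$ between consecutive states, entropy-regularized information maximization on the transitions of a random agent gives a model that preserves the value of every policy in every task. No smoothness or concentrability assumption is needed. With $A$ options, discount $\gamma$, and start distributions within relative entropy $K$ of the data, relative value error $\eta$ is achieved by an abstraction of entropy

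$$O\!\left(A+\frac{A\,\mathcal I}{\eta^2}\Big(K+\frac{\log 2A}{1-\gamma}\Big)\right),$$

regardless of the size or dimension of the state space. We prove a matching lower bound in all five parameters.

## 1 Introduction

Reinforcement learning agents with rich sensors cannot afford to plan over everything they observe. Options (Sutton et al., 1999) shorten their plans, and state abstractions shrink the space in which those plans are computed. A general-purpose agent must choose its abstraction before it knows its tasks, so the abstraction can depend on the effects of the options but not on a reward function.

Rodriguez-Sanchez and Konidaris (2024) give a theory for this setting. They call an abstraction $\phi$ *dynamics-preserving* if $\phi(s)$ determines which options are executable at $s$ and the distribution of the next ground state. Their abstract MDP reproduces ground trajectories exactly if and only if $\phi$ has this property (their Theorem 3.6). If the squared $L_1$ transition error is at most $\epsilon_T$ and the squared reward error is at most $\epsilon_R$ at every state, they bound the value error by

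$$\frac{\sqrt{\epsilon_R}+\gamma V_{\max}\sqrt{\epsilon_T}}{1-\gamma}\tag{1}$$

(their Theorem 4.1). To learn $\phi$, they maximize the information that it carries about the next state. Lobel and Parr (2024) found the optimal form of bounds of type (1), so there is little left to gain under the same hypothesis.

However, that hypothesis has two drawbacks. First, the learning objective is an average over the data, so it does not control the worst-case error $\epsilon_T$, and a planner may steer toward the states where the model is wrong. Second, a small $\epsilon_T$ may leave no room for abstraction. In Section 5.1, merging any two states makes (1) vacuous, although merging all of them preserves every value up to a vanishing error.

We show that an abstraction can lose most of the information about the next state and still preserve value. It is enough that none of the lost information can be recovered cheaply, by splitting one abstract state in two. In summary, we

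1. bound the value loss under this weaker condition, which we call *regularity*, for all tasks and policies and without concentrability (Theorem 3.5);
2. prove that information maximization with an entropy penalty yields a regular abstraction whose size does not depend on the state space (Theorems 4.1 and 4.3); and
3. prove that both the size and the value loss bound are optimal up to universal constants (Theorem 5.1).

## 2 Background and Notation

**Markov Decision Processes with Options** The ground state space $\mathcal S$ is a standard Borel space, and $\mathcal O$ is a set of $A$ options. The nonempty set $\mathcal O(s)$ contains the options executable at $s$. States with the same $\mathcal O(s)$ form an *initiation class*. Executing $o$ at $s$ leads to $s'\sim T(\cdot|s,o)$. For a distribution $\nu$ we write $\nu T_o=\int T(\cdot|s,o)\,\nu(ds)$. All sets and maps are measurable.

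**Tasks and Values** Fix $\gamma\in(0,1)$. A *task* consists of a discount function $g$ and a reward function $R$ with

$$0\le g(s,o)\le\gamma,\qquad 0\le R(s,o)\le(1-g(s,o))\,V_{\max}.$$

The return $\sum_{t\ge0}\big(\prod_{k<t}g(S_k,O_k)\big)R(S_t,O_t)$ then lies in $[0,V_{\max}]$.

The choice $g=\gamma$ gives ordinary discounting. The choice $g=\gamma^{\tau(s,o)}$ gives the expected-length model of options with durations $\tau\ge1$ (Abel et al., 2019b). Setting $g=0$ on a set makes it terminal, as in goal-based tasks. Costs are covered too, because adding $c(1-g)$ to $R$ adds $c$ to every return.

**Information** Logarithms are natural. We write $H$ for entropy, $MI$ for mutual information and $D$ for relative entropy. We use the chain rule, convexity, and the data processing, Pinsker and Fano inequalities (Polyanskiy and Wu, 2025). We also use the standard identity

$$\int D\big(T(\cdot|s,o)\|\rho\big)\,\nu(ds)=\int D\big(T(\cdot|s,o)\|\nu T_o\big)\,\nu(ds)+D(\nu T_o\|\rho).\tag{2}$$

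**Data Distribution** The random agent $b(o|s)$ chooses uniformly from $\mathcal O(s)$. Let $P$ be its state transition kernel. A *data distribution* is a probability measure $\mu$ with

$$\mu P\le2\mu.\tag{3}$$

Every stationary distribution qualifies. So does the occupancy $\mu=(1-\alpha)\sum_t\alpha^tp_0P^t$, for any $p_0$ and $\alpha\in[\frac12,1)$, and in that case $D(p_0\|\mu)\le\log\frac1{1-\alpha}$. Hence (3) places no restriction on the MDP.

We fix $\mu$ and write $\mu_E=\mu(\cdot|E)$. Random variables without a time index follow $S\sim\mu$, $O\sim b(\cdot|S)$, $S'\sim T(\cdot|S,O)$. We set

$$\mathcal I=MI(S';S\mid O).$$

The options have *capacity at most $C$* if there are distributions $\rho_o$ with $D(T(\cdot|s,o)\|\rho_o)\le C$ whenever $o\in\mathcal O(s)$. By (2), this implies $\mathcal I\le C$.

## 3 Value-preserving Abstract MDPs

We keep the abstract MDP of Rodriguez-Sanchez and Konidaris (2024) and change the condition imposed on the abstraction. Proofs of the theorems are in Appendix A.1.

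### 3.1 Ground and Abstract MDPs

**Definition 3.1 (Abstraction).** An abstraction is a map $\phi$ from $\mathcal S$ onto a countable set $\mathcal Z$ such that each *cell* $\phi^{-1}(z)$ lies in one initiation class. We write $Z=\phi(S)$, $\mu(z)$ for the mass of a cell, and $\mu_z$ for $\mu$ conditioned on it. The *predicted effect* of an executable option is

$$q(\cdot|z,o)=\mu_zT_o.$$

If $\mu(z)=0$, we use the effect of $o$ at any fixed state of the cell.

Let $M$ be the ground MDP, and let $M_\phi$ be the MDP on $\mathcal S$ with kernel $q(\cdot|\phi(s),o)$. The map $\phi$ is dynamics-preserving for $M_\phi$, though in general not for $M$.

**Definition 3.2 (Abstract MDP).** The states of $\bar M_\phi$ are tuples $\bar s=(z_-,o_-,z)$. Option $o$ leads from $\bar s$ to $(z,o,z')$ with probability $q(\phi^{-1}(z')|z,o)$. The grounding $G_{\bar s}$ is $q(\cdot|z_-,o_-)$ conditioned on cell $z$. For a start distribution $p$, the initial state $(\bot,\bot,z)$ has probability $p(\phi^{-1}(z))$, and its grounding is $p$ conditioned on cell $z$. The abstract reward and discount are the means of $R$ and $g$ under $G_{\bar s}$.

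This is their tuple construction applied to $M_\phi$, except that we average discounts instead of durations.

**Definition 3.3 (Policies and Values).** A policy is a sequence of distributions $\pi_t(\cdot|z_-,o_-,s)$ on $\mathcal O(s)$. Here $s$ is the current ground state, and $z_-,o_-$ are the previous cell and option. Its expected returns from $S_0\sim p$ in $M$ and in $M_\phi$ are $J(\pi,p)$ and $J_\phi(\pi,p)$.

This class contains the Markov policies of both $M$ and $\bar M_\phi$. For a policy of $\bar M_\phi$, the number $J_\phi(\pi,p)$ is exactly the value computed in $\bar M_\phi$. Indeed, given the abstract trajectory, the ground states of $M_\phi$ are independent with laws $G_{\bar s_t}$, so the expectation of each term of the return factorizes.

### 3.2 The Regular Abstraction

Dynamics preservation asks that every state in a cell have the predicted effect. We constrain only the *average* effect over a subset of the cell, and we allow a larger error for rarer subsets.

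**Definition 3.4 (Regular Abstraction).** An abstraction is *$\lambda$-regular* if, for every cell $z$, every option $o$ executable there, and every $E\subseteq\phi^{-1}(z)$ with $\mu(E)>0$,

$$D\big(\mu_ET_o\,\|\,q(\cdot|z,o)\big)\le\lambda\log\frac{e}{\mu_z(E)}.\tag{4}$$

The case $\lambda=0$ is dynamics preservation $\mu$-almost everywhere.

The transition hypothesis behind (1) also implies regularity. Suppose that $\|T(\cdot|s,o)-q(\cdot|\phi(s),o)\|_1^2\le\epsilon_T$ everywhere. Then the effects at two states of a cell are within total variation $\sqrt{\epsilon_T}$. A kernel whose rows are pairwise within total variation $\delta$ contracts relative entropy by the factor $\delta$ (Del Moral et al., 2003). Since $D(\mu_E\|\mu_z)=\log(1/\mu_z(E))$, the abstraction is $\sqrt{\epsilon_T}$-regular. Section 5.1 shows that the converse fails.

For $K\ge0$, we write from now on

$$\Lambda=K+\frac{\log(4eA)}{1-\gamma}.$$

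**Theorem 3.5 (Value Loss Bound).** *Let $\phi$ be $\lambda$-regular and let $D(p\|\mu)\le K$. Then, for every task and every policy,*

$$|J(\pi,p)-J_\phi(\pi,p)|\le V_{\max}\sqrt{2\lambda\Lambda}.$$

*Moreover, if $\lambda\le\frac14$, the distributions $d_t$ and $\bar d_t$ of $S_t$ in $M$ and $M_\phi$ satisfy*

$$D(d_t\|\bar d_t)\le4\lambda\big(K+t\log(4eA)\big).$$

The bound has no reward error term, so rewards and goal sets may vary arbitrarily inside a cell. It also has no concentrability coefficient, although the density of $d_t$ with respect to $\mu$ can grow exponentially in $t$.

The idea of the proof is as follows. A policy exposes an error of the model only by biasing the state *within* a cell. It starts with at most $K$ nats of bias relative to $\mu$, and each choice of option adds about $\log A$ nats. By regularity, one transition destroys almost all of the bias that lies within cells. Each nat can therefore be used against the model essentially once.

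## 4 Learning the Abstract Model

### 4.1 Information Maximization to Learn a Regular $\phi$

We add an entropy penalty to the next-state term of the objective of Rodriguez-Sanchez and Konidaris (2024):

$$\max_\phi\ MI(S';Z,O)-\beta H(Z).\tag{5}$$

This is a deterministic information bottleneck (Strouse and Schwab, 2017). Their initiation term is constant here, because all our abstractions respect initiation classes.

**Theorem 4.1.** *Let $\mathcal I<\infty$ and $\beta>0$.*

*(a) If $H(Z)<\infty$ and no split of one cell into two increases (5), then $\phi$ is $\beta A$-regular.*

*(b) The maximum in (5) is attained, and every maximizer has $H(Z)\le\mathcal I/\beta+A\log2$.*

Thus even a local optimum has value error at most $V_{\max}\sqrt{2\beta A\Lambda}$. The lost information

$$\Delta MI=MI(S';S,O)-MI(S';Z,O)$$

does not appear in this bound and need not be small.

### 4.2 The Size of a Value-preserving Model

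**Definition 4.2.** An abstraction is *$(\eta,K)$-value-preserving* if $|J(\pi,p)-J_\phi(\pi,p)|\le\eta V_{\max}$ for all tasks, all policies, and all $p$ with $D(p\|\mu)\le K$.

**Theorem 4.3 (Size Bound).** *Let $\eta\in(0,1]$ and $K\ge0$.*

*(a) If $\mathcal I<\infty$, every maximizer of (5) with $\beta=\eta^2/(2A\Lambda)$ is $(\eta,K)$-value-preserving and has*

$$H(Z)\le\frac{2A\,\mathcal I\Lambda}{\eta^2}+A\log2.$$

*(b) If the options have capacity at most $C$, where $C\ge1$, there is a finite $(\eta,K)$-value-preserving abstraction with $\log|\mathcal Z|=O(AC\Lambda/\eta^2)$. The implied constant is universal.*

For instance, let $S'=f(S,O)+\mathcal N(0,\sigma^2\mathrm{Id})$ in $\mathbb R^d$, with $\|f\|\le r$. The capacity is at most $r^2/(2\sigma^2)$. Part (b) then gives a finite model whose size bound depends neither on $d$ nor on the smoothness of $f$.

### 4.3 Goal-based Planning with the Abstract Model

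Given a task, the agent solves the following equation, whose unknowns are indexed by cells and options:

$$U(z,o)=\int\max_{o'\in\mathcal O(s')}\big[R(s',o')+g(s',o')\,U(\phi(s'),o')\big]\,q(ds'|z,o).$$

The right side is a $\gamma$-contraction, so there is a unique bounded solution. Let $\hat\pi(s)$ maximize $R(s,o)+g(s,o)U(\phi(s),o)$ over $\mathcal O(s)$.

Call a task *goal-based* if there is a set $\mathcal G$ with two properties:

- On $\mathcal G$, $g=0$ and $R$ does not depend on $o$.
- Off $\mathcal G$, $g$ depends only on $(\phi(s),o)$, and $R(s,o)=r(s)+c(\phi(s),o)$.

Neither $\mathcal G$ nor $r$ has to respect the cells.

**Corollary 4.4.** *Let $\phi$ be $(\eta,K)$-value-preserving and let $D(p\|\mu)\le K$. In every task, $J(\hat\pi,p)$ is within $2\eta V_{\max}$ of the optimal ground value. In a goal-based task, $\hat\pi$ can be chosen to depend only on $\phi(s)$, and every optimal Markov policy of $\bar M_\phi$ has the same guarantee.*

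*Proof.* By dynamic programming, $\hat\pi$ is optimal in $M_\phi$, and $M$ has an optimal stationary policy $\pi^*$. Hence

$$J(\pi^*,p)\le J_\phi(\pi^*,p)+\eta V_{\max}\le J_\phi(\hat\pi,p)+\eta V_{\max}\le J(\hat\pi,p)+2\eta V_{\max}.$$

In a goal-based task, the maximizing options depend only on $\phi(s)$ off $\mathcal G$, and every option is maximizing on $\mathcal G$. So $\hat\pi$ can be taken to be a function of $\phi(s)$, and thus a policy of $\bar M_\phi$. Every optimal policy of $\bar M_\phi$ then has model value $J_\phi(\hat\pi,p)$, and the same inequalities apply to it. ∎

## 5 Examples and Lower Bounds

### 5.1 Value Is Preserved Where Dynamics Are Not

Let $\mathcal S=\mathbb F_2^d\setminus\{0\}$ with $d\ge2$, and let $N=2^d-1$. Each option has a permutation $\sigma_o$ of $\mathcal S$, and $T(\cdot|s,o)$ is uniform on $\{s':\langle\sigma_o(s),s'\rangle=1\}$. The uniform distribution $\mu$ is stationary for every option.

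For a fixed option, these sets have $2^{d-1}$ elements and any two share $2^{d-2}$. So any two states have effects at $L_1$ distance $1$. If some grounding gives positive probability to two states, then $\sqrt{\epsilon_T}\ge\frac12$, and (1) is vacuous for $\gamma\ge\frac23$.

Now let $\phi$ be constant, so that $q=\mu$. The same counts give

$$D(\mu_ET_o\|\mu)\le N\sum_{s'}(\mu_ET_o)(s')^2-1=\frac N{2^d}\Big(1+\frac1{|E|}\Big)-1\le\frac1{|E|}.$$

The function $x\log(eN/x)$ increases on $[1,N]$, so $\phi$ is $1/\log(eN)$-regular. By Theorem 3.5, the value error is $O(V_{\max}\sqrt{\Lambda/d})$ for all tasks and policies. It tends to zero as $d$ grows, while $\Delta MI=\mathcal I$ tends to $\log2$.

### 5.2 The Bounds Are Optimal

**Theorem 5.1 (Lower Bound).** *There is a universal $c>0$ with the following property. Let $A\ge2$, $C\ge1$, $K\ge1$, $\gamma\in[\frac12,1)$ and $0<\eta\le\frac1{192}$. There is a finite MDP with $A$ everywhere-executable options of capacity at most $C$, and a stationary $\mu$, in which every $(\eta,K)$-value-preserving abstraction satisfies*

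$$\log|\mathcal Z|\ge H(Z)\ge c\,\frac{AC\Lambda}{\eta^2}.$$

In this range, Theorems 4.3 and 5.1 determine the worst-case entropy over MDPs with $\mathcal I\le C$. They also determine the worst-case $\log|\mathcal Z|$ over MDPs of capacity at most $C$. Both are

$$\Theta\!\left(\frac{AC}{\eta^2}\Big(K+\frac{\log A}{1-\gamma}\Big)\right).$$

It follows that Theorem 3.5 is sharp in the same range. Suppose that every $\lambda$-regular abstraction were $(\eta,K)$-value-preserving, for some $\lambda>0$. In the MDP of Theorem 5.1, a maximizer of (5) with $\beta=\lambda/A$ is $\lambda$-regular. Comparing it with the constant abstraction gives $H(Z)\le AC/\lambda$. Hence $\eta\ge\sqrt{c\lambda\Lambda}$.

Letting $K$ grow also shows that some restriction on the start distribution is unavoidable. No size bound in terms of $A,C,\gamma,\eta$ alone can preserve the value at every individual start state.

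## 6 Related Works

**Value Loss of State Abstractions** The closest work is Rodriguez-Sanchez and Konidaris (2024). We take from it the tuple construction, the information objective, and the use of the probabilistic groundings of Konidaris et al. (2018). Their bound belongs to the family of the simulation lemma (Kearns and Singh, 2002; Lobel and Parr, 2024). Bisimulation and its approximations likewise compare the transitions and rewards of individual states (Ferns et al., 2004; Li et al., 2006; Abel et al., 2016; Gelada et al., 2019), and Huang et al. (2026) study bisimulation with options.

Bound (1) holds state by state and for any grounded model, and it can be the smaller bound when $\epsilon_T$ is small. Ours averages over the start state and remains useful when $\epsilon_T$ is of constant order. Errors averaged over data are usually transferred to other policies through a concentrability coefficient (Chen and Jiang, 2019), which Theorem 3.5 avoids. Hutter (2016) obtains abstractions of size independent of the state space, but builds them from the optimal values of one reward function. To our knowledge, no earlier work gives such a bound for all tasks at once from finite mutual information alone.

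**Information-theoretic Objectives** Rakelly et al. (2021) show that exact maximizers of a forward information objective suffice for all state-based rewards. Information bottlenecks have been used to aggregate Markov chains (Geiger et al., 2015) and to compress the states of an expert (Abel et al., 2019a). Rosas (2026) builds abstractions by rate-distortion and bounds the value error by a Bellman residual plus a bisimulation distortion. These guarantees need the distortion that remains to be small. Ours depends only on the multiplier $\beta$.

**Regularity Lemmas and Proof Techniques** That a partition with no profitable refinement is pseudorandom is the idea behind graph regularity lemmas. We owe it in particular to the weak lemma of Frieze and Kannan (1999) and the entropy version of Tao (2006). Conlon and Fox (2012) prove that the weak lemma needs $2^{\Omega(1/\eta^2)}$ parts, and Austin (2018) decomposes measures into concentrated pieces in a related way. Those results do not involve a controller that changes the state distribution over time, which is the subject of Lemma A.2.

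The level-set integral in Lemma A.1 also appears in channel simulation (Goc and Flamich, 2024). Replacing a process by a simpler one with the same marginals goes back to Derman and Strauch (1966) and Gyöngy (1986). Our lower bound adapts the argument for the index problem in one-way communication (Kremer et al., 1999).

## 7 Conclusion

An abstract world model can preserve the values of all tasks without preserving the dynamics, even approximately. Entropy-regularized information maximization yields such a model whenever consecutive states share finite information, and its size is optimal in the worst case up to a constant factor in the entropy. The results concern the population objective over all measurable abstractions. They do not cover finite samples, restricted encoder classes or efficient optimization, and the size bounds say nothing when $\mathcal I=\infty$, as is typical of noiseless continuous dynamics.

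## A Appendix

### A.1 Proofs

We rescale so that $V_{\max}=1$. The first lemma extends regularity from subsets of a cell to distributions on it.

**Lemma A.1.** *Let $\phi$ be $\lambda$-regular, let $\mu(z)>0$, and let $D(\nu\|\mu_z)<\infty$. For every option $o$ executable in cell $z$,*

$$D\big(\nu T_o\|q(\cdot|z,o)\big)\le2\lambda\big(D(\nu\|\mu_z)+1\big).$$

*Proof.* Let $f=d\nu/d\mu_z$, $E_u=\{s\in\phi^{-1}(z):f(s)>u\}$ and $w(u)=\mu_z(E_u)$. Then $w$ is a probability density on $[0,\infty)$, and $\nu=\int w(u)\,\mu_{E_u}\,du$. By convexity and (4),

$$D\big(\nu T_o\|q(\cdot|z,o)\big)\le\lambda\Big(1+\int w\log\frac1w\,du\Big).$$

The relative entropy of $w$ with respect to the density $(1+u)^{-2}$ is nonnegative. With Fubini's theorem, this gives

$$\int w\log\frac1w\,du\le2\int w(u)\log(1+u)\,du=2\,\mathbb E_{\mu_z}\big[(1+f)\log(1+f)-f\big].$$

The function $(1+x)\log(1+x)-x\log x$ is concave, and $\mathbb E_{\mu_z}f=1$. By Jensen's inequality, the last expectation is at most $D(\nu\|\mu_z)+2\log2-1$. The claim follows because $4\log2-1<2$. ∎

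The second lemma bounds the total error that a controller can expose.

**Lemma A.2.** *Let $\phi$ be $\lambda$-regular with $\lambda\le\frac14$, and let $D(p\|\mu)\le K$. Let $(S_t,O_t,W_t)_{t\ge0}$ be any process with $S_0\sim p$, $O_t\in\mathcal O(S_t)$ and $W_t\in\{0,1\}$, in which $S_{t+1}$ has law $T(\cdot|S_t,O_t)$ given $(S_t,O_t,W_t)$. Put $Z_t=\phi(S_t)$ and $Y_t=(Z_t,O_t,W_t)$. Let $\nu_{t,y}$ be the law of $S_t$ given $Y_t=y$, and let*

$$e_t=\mathbb E\,D\big(\nu_{t,Y_t}T_{O_t}\,\|\,q(\cdot|Z_t,O_t)\big).$$

*Then $\sum_{t<n}e_t\le4\lambda\big(K+n\log(4eA)\big)$ for every $n$.*

*Proof.* Let $K_t=D(\mathrm{law}(S_t)\|\mu)$, and assume inductively that it is finite. Consider the reference measure $m(ds,o,w)=\frac12\,b(o|s)\,\mu(ds)$. Given $s$, each executable pair $(o,w)$ has probability at least $1/(2A)$ under $m$. Hence

$$D\big(\mathrm{law}(S_t,O_t,W_t)\|m\big)\le K_t+\log(2A).$$

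Let $m_Y$ be the law of $(\phi(s),o,w)$ under $m$. Since $b$ is constant on cells, the law of $s$ given $(z,o,w)$ under $m$ is $\mu_z$. Put

$$a_t=D(\mathrm{law}(Y_t)\|m_Y),\qquad h_t=\mathbb E\,D(\nu_{t,Y_t}\|\mu_{Z_t}).$$

The chain rule gives

$$a_t+h_t\le K_t+\log(2A).\tag{6}$$

Next, extend $m_Y$ by drawing $s'\sim q(\cdot|z,o)$. The marginal law of $s'$ is then $\mu P$. In the actual process, $S_{t+1}$ has law $\nu_{t,Y_t}T_{O_t}$ given $Y_t$. So the law of $(Y_t,S_{t+1})$ has relative entropy $a_t+e_t$ with respect to this extension. By (3) and data processing,

$$K_{t+1}\le D(\mathrm{law}(S_{t+1})\|\mu P)+\log2\le a_t+e_t+\log2.\tag{7}$$

Lemma A.1 gives $e_t\le2\lambda(h_t+1)$, so $e_t$ and $K_{t+1}$ are finite. Combining (6) and (7) gives $h_t-e_t\le K_t-K_{t+1}+\log(4A)$. Therefore

$$(1-2\lambda)e_t\le2\lambda(h_t-e_t+1)\le2\lambda\big(K_t-K_{t+1}+\log(4eA)\big).$$

Sum over $t<n$, and use $K_0\le K$, $K_n\ge0$ and $1-2\lambda\ge\frac12$. ∎

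#### Proof of Theorem 3.5 (Value Loss Bound)

If $\lambda>\frac14$, then $2\lambda\Lambda>1$ and there is nothing to prove. So assume $\lambda\le\frac14$.

*Three processes.* Each process starts from $S_0\sim p$ and $Y_{-1}=(\bot,\bot,1)$. Given the path up to $S_t$, each draws

$$O_t\sim\pi_t(\cdot|Z_{t-1},O_{t-1},S_t),\qquad W_t\sim\mathrm{Bernoulli}\big(W_{t-1}\,g(S_t,O_t)/\gamma\big).$$

They differ only in the law of $S_{t+1}$:

- under $\mathbb P$ it is $T(\cdot|S_t,O_t)$;
- under $\mathbb P'$ it is $\nu_{t,Y_t}T_{O_t}$, where $\nu_{t,y}$ is computed under $\mathbb P$;
- under $\mathbb Q$ it is $q(\cdot|Z_t,O_t)$.

Under $\mathbb P$ and $\mathbb Q$, the flags $W_t$ do not influence the states or the options. Hence

$$\sum_{t\ge0}\gamma^t\,\mathbb E\big[W_{t-1}R(S_t,O_t)\big]\tag{8}$$

equals $J(\pi,p)$ under $\mathbb P$ and $J_\phi(\pi,p)$ under $\mathbb Q$.

*Matching marginals.* We claim that $(Y_{t-1},S_t)$ has the same law under $\mathbb P$ and $\mathbb P'$. This holds at $t=0$. If it holds at $t$, then $(Y_{t-1},S_t,O_t,W_t)$ has the same law under both, and so does $Y_t$. Under both, $S_{t+1}$ has law $\nu_{t,Y_t}T_{O_t}$ given $Y_t$. This proves the claim at $t+1$. In particular, (8) also equals $J(\pi,p)$ under $\mathbb P'$.

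*Comparing paths.* Let $\omega_n=(S_t,O_t,W_t)_{t\le n}$. By the chain rule, the matching of marginals, and Lemma A.2 applied to $\mathbb P$,

$$D\big(\mathbb P'_{\omega_n}\|\mathbb Q_{\omega_n}\big)=\sum_{t<n}e_t\le4\lambda\big(K+n\log(4eA)\big).\tag{9}$$

Passing to the marginal of $S_n$ proves the second assertion of the theorem.

*Comparing values.* Let $N$ be independent of the path, with $\Pr(N\ge t)=\gamma^t$. Let $\zeta$ be the smaller of $N$ and the first $t$ with $W_t=0$, and put

$$F=\frac{R(S_\zeta,O_\zeta)}{1-g(S_\zeta,O_\zeta)}\in[0,1].$$

We have $\{\zeta\ge t\}=\{N\ge t,\ W_{t-1}=1\}$. Given this event and the path up to $(S_t,O_t)$, the probability that $\zeta=t$ is $1-g(S_t,O_t)$. So $\mathbb EF$ equals (8) under each of the three laws.

The variable $F$ is a function of $(N,\omega_N)$. We average (9) over $N$ and use $\mathbb EN\le1/(1-\gamma)$. This shows that the relative entropy between the laws of $(N,\omega_N)$ under $\mathbb P'$ and $\mathbb Q$ is at most $4\lambda\Lambda$. Pinsker's inequality gives $|J(\pi,p)-J_\phi(\pi,p)|\le\sqrt{2\lambda\Lambda}$. ∎

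#### Proof of Theorem 4.1

Because $b$ is constant on cells,

$$\Delta MI=MI(S';S\mid Z,O)=\mathbb E\,D\big(T(\cdot|S,O)\|q(\cdot|Z,O)\big)\le\mathcal I.$$

Maximizing (5) is equivalent to minimizing $\mathcal L(\phi)=\Delta MI+\beta H(Z)$.

**(a)** Let $E$ be a subset of cell $z$, and let $a=\mu_z(E)$. The case $a=1$ of (4) is trivial, so let $0<a<1$. Split the cell into $E$ and its complement. By (2), for each executable $o$, the term $\Delta MI$ falls by at least

$$\frac{\mu(E)}A\,D\big(\mu_ET_o\|q(\cdot|z,o)\big).$$

The entropy rises by

$$\mu(z)\Big(a\log\frac1a+(1-a)\log\frac1{1-a}\Big)\le\mu(E)\log\frac ea.$$

The split does not decrease $\mathcal L$, so (4) holds with $\lambda=\beta A$.

**(b)** The partition into initiation classes has $\mathcal L\le\mathcal I+\beta A\log2$, which gives the entropy bound. It remains to prove that the minimum is attained. The cost $\mathcal L$ is a sum over cells, so we may work in one initiation class $B$ with $\mu(B)>0$. Write $b(o)$ for the random agent on $B$. Sums over $o$ below run over the options executable on $B$.

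*Fractional cells.* For $f:B\to[0,1]$ with mass $m_f=\int f\,d\mu>0$, define

$$q_{f,o}=(f\mu/m_f)T_o,\qquad c_f(s)=\sum_ob(o)\,D\big(T(\cdot|s,o)\|q_{f,o}\big)+\beta\log\frac1{m_f},\qquad \ell(f)=\int f\,c_f\,d\mu.$$

Put $\ell(f)=0$ if $m_f=0$. Then $\ell\ge0$, and each cell contributes to $\mathcal L$ the value of $\ell$ at its indicator.

Let $\kappa_o=\mu_BT_o$. Since $\mathcal I<\infty$, the function $i_o(s)=D(T(\cdot|s,o)\|\kappa_o)$ is integrable on $B$. Hence $T(\cdot|s,o)$ has a jointly measurable density $k_o(s,\cdot)$ with respect to $\kappa_o$ for almost every $s\in B$. Put $u_{f,o}(s')=\int f(s)k_o(s,s')\,\mu(ds)$, which lies in $[0,1]$ for almost every $s'$. By (2),

$$\ell(f)=\sum_ob(o)\Big[\int f\,i_o\,d\mu-\int u_{f,o}\log u_{f,o}\,d\kappa_o\Big]+(1-\beta)\,m_f\log m_f.$$

If $f^n\to f$ weak-$*$ in $L^\infty(\mu)$, then $u_{f^n,o}\to u_{f,o}$ almost everywhere. By dominated convergence, $\ell(f^n)\to\ell(f)$.

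*Compactness.* Take a minimizing sequence of partitions of $B$, with indicators $f^n_1,f^n_2,\dots$ in order of decreasing mass. Since $L^1(\mu)$ is separable, a diagonal subsequence satisfies $f^n_j\to f_j$ weak-$*$ for every $j$.

The entropy contributions of these partitions are bounded by some $h$, and the $j$th cell has mass at most $1/j$. So the cells with $j>j_0\ge2$ have total mass at most $h/\log j_0$, uniformly in $n$. It follows that $\sum_jf_j=1$ almost everywhere on $B$. By Fatou's lemma, $\sum_j\ell(f_j)$ is at most the infimum.

*Rounding.* Discard the $f_j$ of mass zero, and assign each $s\in B$ to the first $j$ that minimizes $c_{f_j}(s)$. A minimizer exists because only finitely many of the masses exceed any given positive number. Then

$$\int_B\min_jc_{f_j}\,d\mu\le\sum_j\ell(f_j).$$

The cost of the resulting partition is at most the left side. Indeed, by (2), replacing $q_{f_j,o}$ by the predicted effect of the new cell cannot increase the first term. Also, the new masses $m'_j$ satisfy $\sum_jm_j'\log(1/m_j')\le\sum_jm_j'\log(1/m_{f_j})$, because both mass sequences sum to $\mu(B)$. So this partition attains the infimum. ∎

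#### Proof of Theorem 4.3 (Size Bound)

Part (a) follows from Theorems 3.5 and 4.1.

For (b), let $\phi$ maximize (5) with $\beta=\eta^2/(8A\Lambda)$. It is $(\eta/2,K)$-value-preserving. We show that all but finitely many of its cells can be merged.

*The masses decay geometrically.* In one initiation class, list the positive cell masses as $m_1\ge m_2\ge\cdots$, and put $r_k=\sum_{j>k}m_j$. Suppose that $r_k>0$, and merge the cells with $j>k$. By (2), this raises $\Delta MI$ by at most $Cr_k$. It lowers the entropy by

$$\sum_{j>k}m_j\log\frac{r_k}{m_j}\ge r_k\log\frac{r_k}{m_{k+1}}.$$

Optimality of $\phi$ gives $m_{k+1}\ge e^{-C/\beta}r_k$. Hence $r_n\le r_0\exp(-ne^{-C/\beta})$.

Set

$$t=\Big\lceil\frac{\log(4/\eta)}{1-\gamma}\Big\rceil,\qquad n=\Big\lceil e^{C/\beta}\Big(t\log(2A)+\frac{4(K+1)}\eta\Big)\Big\rceil.$$

In each class, keep the $n$ heaviest cells of positive mass, or all of them if there are fewer, and merge the rest into one cell. Call the result $\phi'$, and let $B$ be the union of the merged cells. Then

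$$\mu(B)\le(2A)^{-t}e^{-4(K+1)/\eta}.$$

The abstraction $\phi'$ has at most $2^A(n+1)$ cells, and the logarithm of this number is $O(AC\Lambda/\eta^2)$.

*The merged cells are rarely reached.* Fix a policy for $\phi'$. It is also a policy for $\phi$. Run it in $M_\phi$, first from $S_0\sim\mu$. If $\mathrm{law}(S_k)\le a\mu$, then $\Pr(Z_k=z,O_k=o)\le aA\,\mu(z)\,b(o|z)$. Therefore $\mathrm{law}(S_{k+1})\le aA\,\mu P\le2aA\,\mu$. So the probability $v$ of visiting $B$ before time $t$ satisfies

$$v\le(2A)^t\mu(B)\le e^{-4(K+1)/\eta}.$$

Let $u$ be the probability of the same event from $S_0\sim p$, where $D(p\|\mu)\le K$. Data processing applied to this event gives $u\log(1/v)\le K+\log2$. Hence $u\le\eta/4$.

The kernels of $M_\phi$ and $M_{\phi'}$ agree outside $B$, so the two processes can be coupled until they visit $B$. The return collected from time $t$ on is at most $\gamma^t\le\eta/4$. Thus $|J_\phi(\pi,p)-J_{\phi'}(\pi,p)|\le\eta/2$, and $\phi'$ is $(\eta,K)$-value-preserving. ∎

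#### Proof of Theorem 5.1 (Lower Bound)

*Construction.* We choose $\alpha\in(0,\frac12]$ and an integer $L\ge2$ below. Put

$$\theta=96\eta\le\tfrac12,\qquad n=\Big\lfloor\frac C{4\alpha\theta^2}\Big\rfloor\ge\frac C{8\alpha\theta^2}.$$

There are *decision states* $x\in[L]^{\mathcal O\times[n]}$ and *outcome states* $(o,y)$, with $o\in\mathcal O$ and $y\in\{0,1\}^{[n]\times[L]}$.

From $x$, option $o$ leads with probability $1-\alpha$ to a uniformly random decision state. With probability $\alpha$ it leads to $(o,y)$, where the bits of $y$ are independent and

$$\Pr(y_{j,l}=1)=\tfrac12+\theta\,\mathbf 1[x_{o,j}=l].$$

From an outcome state, option $o$ acts as it would from a uniformly random decision state.

Let $\rho_o$ be the effect of $o$ with $\theta$ replaced by $0$. Then

$$D\big(T(\cdot|x,o)\|\rho_o\big)=\alpha n\,D\big(\mathrm{Ber}(\tfrac12+\theta)\|\mathrm{Ber}(\tfrac12)\big)\le4\alpha n\theta^2\le C.$$

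By convexity the same bound holds at outcome states, so the capacity is at most $C$.

Let $\mu$ be the average of $T(\cdot|x,o)$ over uniform $x$ and $o$. It is stationary, and it spreads mass $1-\alpha\ge\frac12$ uniformly over the decision states.

Let $\phi$ be $(\eta,K)$-value-preserving, and let $X$ be a uniform decision state. Conditioning reduces entropy, and the coordinates of $X$ are independent. Therefore

$$H(Z)\ge\tfrac12H(\phi(X))\ge\tfrac12\sum_{o,j}MI\big(X_{o,j};\phi(X)\big).\tag{10}$$

We use tasks indexed by one pair $(j_o,l_o)\in[n]\times[L]$ for each option. At decision states, $R=0$ and $g=\gamma$. At an outcome state $(o,y)$, $R=y_{j_o,l_o}$ and $g=0$. These tasks are goal-based for every $\phi$.

*Case 1: $K\le2\log(4eA)/(1-\gamma)$.* Since $4eA\le(1+A)^3$, we have $\Lambda\le9\log(1+A)/(1-\gamma)$. Take $\alpha=1-\gamma$ and $L=A$. Let $p$ be uniform on the decision states, so that $D(p\|\mu)\le\log2\le K$.

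Fix a task, and call $o$ *good* at $x$ if $x_{o,j_o}=l_o$. Suppose a stationary policy chooses a good option at $X$ with probability $\sigma$. Its value is

$$\sum_{t\ge0}\gamma^{t+1}(1-\alpha)^t\alpha\,\big(\tfrac12+\theta\sigma\big)=\frac\gamma{1+\gamma}\big(\tfrac12+\theta\sigma\big),$$

and $\gamma/(1+\gamma)\ge\frac13$.

The best policy has $\sigma^*=1-(1-1/A)^A\ge\frac1A+\frac14$. This is an equality for $A=2$, and for $A\ge3$ it follows from $\sigma^*\ge1-1/e$. By Corollary 4.4, some policy that depends only on $\phi(x)$ has

$$\sigma\ge\sigma^*-\frac{6\eta}\theta\ge\frac1A+\frac3{16}.$$

Let $P_o=\Pr(X_{o,j_o}=l_o\mid\phi(X))$ and $u_*=\frac1A+\frac18$. Such a policy satisfies

$$\sigma\le\mathbb E\max_oP_o\le u_*+\sum_o\mathbb E(P_o-u_*)^+.$$

Hence $\sum_o\mathbb E(P_o-u_*)^+\ge\frac1{16}$.

The function $\psi(u)=u\log(Au)-u+1/A$ is convex and nonnegative, with $\psi'(u_*)=\log(1+A/8)$. So $\psi(u)\ge(u-u_*)^+\log(1+A/8)$, and every task satisfies

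$$\sum_o\mathbb E\,\psi(P_o)\ge\frac{\log(1+A/8)}{16}\ge\frac{\log(1+A)}{128}.$$

For a distribution $(u_l)$ on $[A]$, the sum $\sum_l\psi(u_l)$ is its relative entropy with respect to the uniform distribution. Averaging the last display over uniformly random pairs $(j_o,l_o)$ therefore gives

$$\frac1{nA}\sum_{o,j}MI\big(X_{o,j};\phi(X)\big)\ge\frac{\log(1+A)}{128}.$$

By (10),

$$H(Z)\ge\frac{nA\log(1+A)}{256}\ge\frac{AC\log(1+A)}{2048\,(1-\gamma)\,\theta^2}=\Omega\Big(\frac{AC\Lambda}{\eta^2}\Big).$$

*Case 2: $K>2\log(4eA)/(1-\gamma)$.* Now $K\ge12$ and $K\ge\frac23\Lambda$. Take $\alpha=\frac12$ and $L=\lfloor e^K/16\rfloor\ge e^K/32$.

Fix $(o,j)$ and the policy that always executes $o$. For $l\in[L]$, take the task in which every pair equals $(j,l)$. The ground value at a decision state is

$$v_l(x)=c_l+\frac{\gamma\theta}2\,\mathbf 1[x_{o,j}=l],$$

where $c_l$ does not depend on $x$, and $\gamma\theta/2\ge24\eta$. The value in $M_\phi$ has the form $u_l(\phi(x))$, because $R$ and $g$ are constant on the decision states.

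Let $E$ be the set of decision states where $u_l(\phi(x))-v_l(x)>\eta$. If $\mu(E)\ge e^{-K}$, then $p=\mu_E$ has $D(p\|\mu)\le K$ and value error greater than $\eta$, which is impossible. Hence $\Pr(X\in E)=2\mu(E)<2e^{-K}$. The same holds for the set where the difference is below $-\eta$.

By a union bound, with probability at least $1-4Le^{-K}\ge\frac34$ we have $|u_l(\phi(X))-v_l(X)|\le\eta$ for every $l$. On this event, $X_{o,j}$ is the unique $l$ with $u_l(\phi(X))>c_l+12\eta$. Fano's inequality gives

$$MI\big(X_{o,j};\phi(X)\big)\ge\tfrac34\log L-\log2\ge\tfrac34(K-\log32)-\log2\ge\frac K4.$$

This holds for every $(o,j)$. By (10),

$$H(Z)\ge\frac{nAK}8\ge\frac{ACK}{32\,\theta^2}=\Omega\Big(\frac{AC\Lambda}{\eta^2}\Big).$$

The implied constants in both cases are universal. ∎
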